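# Spin alignment for dense product measures, and the asymptotic quantum capacity of platypus channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random subset of $n$ qudits is prepared in a state of our choosing, and each remaining qudit is prepared in a fixed state $Q$. The spin alignment conjecture says that the entropy of the mixture is least when every selected qudit is placed in a fixed maximal eigenvector of $Q$. We prove this for every $n$, every local dimension and every $Q$, provided that the qudits are selected independently, each with probability at least $3/4$. For independent selection with arbitrary probabilities, we prove it up to $q/2$ nats per qudit, where $q$ is the largest eigenvalue of $Q$. The conjecture was posed in order to compute the quantum capacities of platypus channels. We show unconditionally that each of these capacities exceeds the single-letter coherent information by at most $q/2$. In particular, the platypus channel with maximally mixed $Q$ in dimension $d$ has quantum capacity $(\ln d-\ln\ln d+O(1))/d$, where the previous upper bound was of order $d^{-1/2}$. The conjecture for general selection rules, and exact additivity in general dimension, remain open.

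## I. Introduction

Entanglement in the components of a mixture can lower the entropy of the mixture in unexpected ways. Excluding this possibility is often the main step in computing the capacity of a quantum channel. The spin alignment problem is a simple instance. It concerns the states

$$X=\sum_{I\subseteq[n]}\mu_I\,\rho_I\otimes Q^{\otimes I^c},\tag{1.1}$$

where the probability measure $\mu$ and the qudit state $Q$ are given, and each state $\rho_I$ may be chosen freely. Leditzky, Leung, Siddhu, Smith and Smolin [1] conjectured that the von Neumann entropy of $X$ is minimized at $\rho_I=|q_1\rangle\langle q_1|^{\otimes I}$, where $|q_1\rangle$ is a maximal eigenvector of $Q$. They showed that the conjecture would give a single-letter formula for the quantum capacity of platypus channels. These channels are superadditive with simple partners such as erasure channels [2], so the usual additivity arguments do not apply to them.

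Alhejji and Knill [3] proved the analogous statement for Schatten norms of integer order. They also proved the conjecture for classical states, and for two summands when $Q$ is proportional to a projector. The majorization version that they proposed holds for $n=2$ [4] and fails for $n=3$ [5]. Mitra [6] proved the entropy conjecture for $n=3$, and whenever each qudit lies in at most three proper subsets of positive weight. The closest work to ours is that of Tripodo [7], who, as reported in [6], settled the case of independently selected *qubits*. For the platypus channel with maximally mixed $Q$ in dimension $d$, the best general upper bound on the quantum capacity that we know of is $\ln(1+d^{-1/2})$ [1]. The conjecture predicts a value of order $(\ln d)/d$.

Our results hold for every $n$, $d$ and $Q$, with no restriction on the entanglement of the states $\rho_I$. Let $q$ be the largest eigenvalue of $Q$.

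1. The conjecture is true if $\mu$ is a product measure that selects each qudit with probability at least $3/4$ (Thm. 4.5).
2. For every product measure, it is true up to an additive error of $nq/2$ (Thm. 4.5).
3. The quantum capacity of every platypus channel is within $q/2$ of its single-letter coherent information (Thm. 4.6). As $q\to0$, the ratio of the two tends to one.

Already the order of magnitude in the third result is out of reach of any bound that also applies with two-way classical communication. For maximally mixed $Q$, that assistance raises the rate to at least order $d^{-1/2}$ (App. C). We do not prove the conjecture for all $\mu$, and we do not remove the error term from the capacity.

The proof removes one qudit at a time. Discarding a qudit would turn entangled pure states into mixed states, so we apply a common linear filter to it instead. Filtering goes back to King's work on depolarizing channels [8]. We use it through the determinant identity employed by Song, Wang, Tomamichel and Fang [9] and by Mitra [6]. The obstacle, identified in [6], is that the filter changes the weights $\mu_I$ by different factors. We allow the weights to change and examine the filter at which the desired inequality is most violated. There we sum the second variation over a basis of infinitesimal filters, in the manner of the stability arguments of Lawson and Simons [10]. The main new ingredient is a sharp, dimension-free lower bound on this sum (Lem. 4.2).

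Sec. II fixes notation. Sec. III defines the objects of study. Sec. IV contains the results, and Sec. V lists open problems. App. A proves the purity lemma behind Lem. 4.2, App. B proves a scalar inequality, and App. C gives the two-way protocol.

## II. Mathematical preliminaries

All spaces are finite-dimensional and complex. Logarithms are natural. We write $H$ for the von Neumann and Shannon entropies, and $\eta(x)=x\ln x$ with $\eta(0)=0$. On $\mathbb C^d\otimes\mathcal K$, the partial traces over the two factors are $\operatorname{tr}_1$ and $\operatorname{tr}_{\mathcal K}$. An operator on one factor is identified with its tensor product with the identity when no confusion can arise.

For $u,v\ge0$, define

$$h(u,v):=\eta(u+v)-\eta(u)-\eta(v)=\inf_{0<y<1}\big[-u\ln(1-y)-v\ln y\big].\tag{2.1}$$

This function is nonnegative and homogeneous of degree one. The binary entropy is $h(\theta):=h(1-\theta,\theta)$.

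For positive semi-definite $Y$ and $B$, define the *increment*

$$R(Y,B):=\operatorname{tr}\eta(Y+B)-\operatorname{tr}\eta(Y).$$

Direct integration gives $\eta(x)=x+\int_0^\infty\big[\frac{x}{1+z}-\ln(1+\frac xz)\big]dz$; compare [11]. If $B=VV^*$, then Sylvester's determinant identity yields

$$R(Y,B)=\operatorname{tr}B+\int_0^\infty\Big[\frac{\operatorname{tr}B}{1+z}-\ln\det\big(1+V^*(z+Y)^{-1}V\big)\Big]dz.\tag{2.2}$$

In particular, $Y\le Y'$ implies $R(Y,B)\le R(Y',B)$.

Let $G_1,\dots,G_{d^2}$ be a Hilbert–Schmidt orthonormal basis of the self-adjoint operators on $\mathbb C^d$. For operators $\sigma$ on $\mathbb C^d$ and $Y$ on $\mathbb C^d\otimes\mathcal K$,

$$\sum_k\operatorname{tr}(G_k\sigma)\,G_k=\sigma,\qquad\sum_kG_kYG_k=1\otimes\operatorname{tr}_1Y.\tag{2.3}$$

For a nonzero vector $\xi\in\mathbb C^d\otimes\mathcal K$, let $\rho_\xi=\operatorname{tr}_{\mathcal K}|\xi\rangle\langle\xi|/\|\xi\|^2$. The *weighted purity* of $\xi$ is

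$$\operatorname{pur}(\xi):=\|\xi\|^2\operatorname{tr}\rho_\xi^2.$$

We set $\operatorname{pur}(0)=0$.

## III. Alignment operators and platypus channels

Fix a state $Q=\sum_{j=1}^d\lambda_j|q_j\rangle\langle q_j|$ with $q:=\lambda_1\ge\dots\ge\lambda_d$. Following [3], we call the operator in Eq. 1.1 an *alignment operator*. We write

$$\theta_i:=\sum_{I\ni i}\mu_I,\qquad C(\mu):=\sum_{i=1}^nh(\theta_i)-H(\mu).$$

Thus $\theta_i$ is the probability that qudit $i$ is selected. The total correlation $C(\mu)$ vanishes exactly for product measures.

If $\mu$ is a product measure, then the conjectured optimal choice gives $X=\bigotimes_iQ_{\theta_i}$, where $Q_\theta:=\theta|q_1\rangle\langle q_1|+(1-\theta)Q$. The entropy of one factor is

$$H(Q_\theta)=h(\theta)+(1-\theta)H(Q)-h\big(q(1-\theta),\theta\big).\tag{3.1}$$

**Definition 3.1** (Platypus channel [1]). The channel $\mathcal O_Q$ has input and output spaces with basis $|0\rangle,\dots,|d\rangle$. Its Stinespring isometry, with the environment written second, is

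$$|0\rangle\mapsto\sum_{j=1}^d\sqrt{\lambda_j}\,|j\rangle|q_j\rangle,\qquad|j\rangle\mapsto|0\rangle|q_j\rangle\quad(1\le j\le d).$$

For $Q=1/d$, this is the channel $\mathcal M_{d+1}$ of [1], up to a relabeling of the output basis.

The coherent information $\mathcal Q^{(1)}(\mathcal N)$ of a channel is the maximum, over input states, of the output entropy minus the environment entropy. The quantum capacity is $\mathcal Q(\mathcal N)=\sup_n\mathcal Q^{(1)}(\mathcal N^{\otimes n})/n$ [12]. The next reduction is from [1]. We include its short proof.

**Lemma 3.2.** *We have*

$$\mathcal Q^{(1)}(\mathcal O_Q^{\otimes n})=\max\Big[H(\mu)+H(Q)\sum_i(1-\theta_i)-H(X)\Big],$$

*where the maximum is over $\mu$ and $(\rho_I)_{I\subseteq[n]}$.*

*Proof.* Let $\Pi_I$ project the inputs in $I$ onto the span of $|1\rangle,\dots,|d\rangle$, and the other inputs onto $|0\rangle$. The ranges of the $\Pi_I$ are sent to orthogonal subspaces of the receiver's space. Pinching the input by the $\Pi_I$ therefore pinches the receiver's state and leaves the environment unchanged. This cannot decrease the coherent information.

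A pinched input is $\bigoplus_I\mu_I\,\rho_I\otimes|0\rangle\langle0|^{\otimes I^c}$. Its environment is $X$, and its output has entropy $H(\mu)+\sum_I\mu_I|I^c|H(Q)$. ∎

## IV. Results

### A. Two variations of the increment

Let $\xi_1,\dots,\xi_m\in\mathbb C^d\otimes\mathcal K$ be the columns of a matrix $V$. Let $B=VV^*$, and let $A\ge0$ act on $\mathcal K$. For $z>0$, define

$$\begin{gathered}
M=1+V^*(z+A)^{-1}V,\qquad T=(z+A)^{-1/2}VM^{-1}V^*(z+A)^{-1/2},\\
K=\operatorname{tr}_1T,\qquad O=A(z+A)^{-1},\qquad P=z(z+A)^{-1}.
\end{gathered}\tag{4.1}$$

The dependence on $z$ is suppressed. We have $0\le T\le1$ and $\operatorname{tr}T\le\min(m,\operatorname{tr}B/z)$, so the integrals below converge.

The first variation rescales $A$. The second applies a filter on $\mathbb C^d$ to $B$ and keeps $A$ fixed.

**Lemma 4.1.** *Let $g_{k,s}=(1+sG_k)^{1/2}$ for $|s|<1$, and let $R_k(s)=R(1\otimes A,\,g_{k,s}Bg_{k,s})$. Then*

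$$\frac{d}{ds}\Big|_{s=1}R(1\otimes sA,B)=\int_0^\infty\operatorname{tr}(OK)\,dz,\tag{4.2}$$

$$\sum_k\big[R_k(s)+R_k(-s)-2R_k(0)\big]\ge s^2\int_0^\infty\operatorname{tr}K^2\,dz.\tag{4.3}$$

*Proof.* For Eq. 4.2, differentiate Eq. 2.2 under the integral. At $s=1$, the derivative of the integrand is $\operatorname{tr}(OT)=\operatorname{tr}(OK)$. For $s$ near $1$, it is bounded by a constant times $\min(1,z^{-2})$, which justifies the exchange.

For Eq. 4.3, put $W_k=M^{-1/2}V^*\big(G_k\otimes(z+A)^{-1}\big)VM^{-1/2}$. This operator is self-adjoint and has norm at most one. The filter multiplies the determinant in Eq. 2.2 by $\det(1+sW_k)$, and the remaining terms are affine in $s$. Hence

$$R_k(s)+R_k(-s)-2R_k(0)=-\int_0^\infty\ln\det(1-s^2W_k^2)\,dz\ge s^2\int_0^\infty\operatorname{tr}W_k^2\,dz.$$

By Eq. 2.3, $\sum_k\operatorname{tr}W_k^2=\sum_k\operatorname{tr}(G_kTG_kT)=\operatorname{tr}K^2$. ∎

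We now bound the second variation from below in terms of the first.

**Lemma 4.2.** *Let $\alpha=\operatorname{tr}A$ and $p=\sum_j\operatorname{pur}(\xi_j)$. For every $y\in(0,1)$,*

$$\int_0^\infty\operatorname{tr}K^2\,dz\ \ge\ y^2(p+\alpha)+2y\Big(\int_0^\infty\operatorname{tr}(OK)\,dz+\alpha\ln(1-y)\Big).\tag{4.4}$$

*Proof.* The purity lemma (Lem. A.1) states that

$$p\le\int_0^\infty\operatorname{tr}\big(P^2K^2+2OPK\big)\,dz.\tag{4.5}$$

Put $K_*=yO(1-yP)^{-1}$, which commutes with $P$. Expanding $\operatorname{tr}\big[(1-y^2P^2)(K-K_*)^2\big]\ge0$ gives

$$\operatorname{tr}K^2\ge y^2\operatorname{tr}\big(P^2K^2+2OPK\big)+2y\operatorname{tr}(OK)-y^2\operatorname{tr}\Big(O^2\,\frac{1+yP}{1-yP}\Big).$$

Integrate over $z$, and apply Eq. 4.5 to the first term on the right. In the last term, substitute $x=z/(z+a)$ for each positive eigenvalue $a$ of $A$. This gives

$$y^2\int_0^\infty\operatorname{tr}\Big(O^2\,\frac{1+yP}{1-yP}\Big)dz=y^2\alpha\int_0^1\frac{1+yx}{1-yx}\,dx=-y^2\alpha-2y\alpha\ln(1-y).$$

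Eq. 4.4 follows. ∎

Equality holds in Eq. 4.4 in the aligned case, where $B=|q_1\rangle\langle q_1|\otimes B'$ and $A=\frac{1-y}{y}B'$.

### B. Removing one qudit

Fix $\varepsilon\in[0,1)$, and define

$$t:=\frac{\varepsilon}{2(1-\varepsilon)},\qquad\varphi_\varepsilon(\tau):=(1-\varepsilon)\frac{(\tau-t)_+^2}{2\tau(1+\tau)},\qquad\varphi_\varepsilon(0):=0.\tag{4.6}$$

The function $\varphi_\varepsilon$ is continuous and bounded, and it vanishes on $[0,t]$. It is the error in the following theorem, which turns a bound on all filtered versions of $B$ into a bound in the presence of a background $1\otimes A$.

**Theorem 4.3.** *Let $\xi_1,\dots,\xi_m\in\mathbb C^d\otimes\mathcal K$, let $B=\sum_j|\xi_j\rangle\langle\xi_j|\ne0$, and let $c_1,\dots,c_m\in\mathbb R$. For an operator $g$ on $\mathbb C^d$, put $\beta_j(g)=\|g\xi_j\|^2$, $\beta(g)=\sum_j\beta_j(g)$ and*

$$\Lambda(g)=(1-\varepsilon)\sum_j\eta(\beta_j(g))+\varepsilon\,\eta(\beta(g))+\sum_jc_j\beta_j(g).$$

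*Suppose that $\operatorname{tr}\eta(gBg^*)\le\Lambda(g)$ for every $g$. Then, for every $A\ge0$ on $\mathcal K$,*

$$R(1\otimes A,B)\le\Lambda(1)+h(\operatorname{tr}A,\operatorname{tr}B)+\operatorname{tr}(B)\,\varphi_\varepsilon\Big(\frac{\operatorname{tr}A}{\operatorname{tr}B}\Big).\tag{4.7}$$

*Proof.* Write $\varphi=\varphi_\varepsilon$ and $\alpha=\operatorname{tr}A$. When $\beta(g)>0$, let $\pi(g)$ be the purity $\operatorname{tr}\sigma_g^2$ of the state $\sigma_g=\operatorname{tr}_{\mathcal K}(gBg^*)/\beta(g)$. Fix $\delta>0$, and define

$$J(g,A)=R(1\otimes A,gBg^*)-\Lambda(g)-h(\alpha,\beta(g))-E(g,\alpha)-\delta\alpha,$$

where

$$E(g,\alpha)=\beta(g)\,\varphi\big(\alpha/\beta(g)\big)\,\big(1-\pi(g)\big).$$

It suffices to prove $J\le0$. Eq. 4.7 then follows by setting $g=1$ and letting $\delta\to0$.

*A maximizer exists.* The function $J$ is continuous and satisfies $J(\sqrt s\,g,sA)=sJ(g,A)$ for $s>0$. It depends only on the restriction of $g$ to the support of $\operatorname{tr}_{\mathcal K}B$. The restrictions with $\beta(g)=1$ form a compact set. On this set, monotonicity of $R$ and convexity of $\eta$ give

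$$R(1\otimes A,gBg^*)\le R(\alpha1,gBg^*)\le1+\ln(1+\alpha).$$

Thus $J\to-\infty$ uniformly as $\alpha\to\infty$, and $J$ attains a maximum $J_*$ subject to $\beta(g)=1$. By homogeneity,

$$J(g,A)\le J_*\,\beta(g)\quad\text{whenever }\beta(g)>0.\tag{4.8}$$

If $A=0$ at a maximizer, then $J_*\le0$ by hypothesis. We therefore suppose that $\alpha>0$ at a maximizer and derive a contradiction. Absorbing the maximizing filter into the vectors, and discarding those that become zero, we may assume that the maximizer is $(1,A)$ and that $\operatorname{tr}B=1$.

If $\alpha<t$, then $\varphi$ vanishes near $\alpha$. If $\alpha\ge t$, we drop the positive part in Eq. 4.6. This change does not increase $J$ and does not alter its value at the maximizer. In either case, we may treat $\varphi$ as smooth near $\alpha$. For $\tau\ge t$,

$$\tau^2\varphi'(\tau)=\frac{1-\varepsilon}{2}\cdot\frac{\tau-t}{1+\tau}\cdot\frac{(1+2t)\tau+t}{1+\tau}$$

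is a product of nonnegative, nondecreasing functions. From now on, $\varphi$ and its derivatives are evaluated at $\alpha$. In both cases,

$$\varphi\ge0,\qquad\varphi'\ge0,\qquad\alpha^2\varphi''+2\alpha\varphi'\ge0.\tag{4.9}$$

Set

$$y=\frac1{1+\alpha},\quad\sigma=\operatorname{tr}_{\mathcal K}B,\quad\pi=\operatorname{tr}\sigma^2,\quad\pi_3=\operatorname{tr}\sigma^3,\quad p=\sum_j\operatorname{pur}(\xi_j).$$

Since $\sigma=\sum_j\|\xi_j\|^2\rho_{\xi_j}$, convexity gives $\pi\le p\le1$.

*The first-order condition.* The derivative of $J(1,sA)$ vanishes at $s=1$. By Eq. 4.2,

$$\int_0^\infty\operatorname{tr}(OK)\,dz=\alpha\big[-\ln(1-y)+(1-\pi)\varphi'+\delta\big].$$

Insert this into Lem. 4.2 and use $y^2(1+\alpha)=y$ to obtain

$$\int_0^\infty\operatorname{tr}K^2\,dz\ge y-y^2(1-p)+2y\alpha\big[(1-\pi)\varphi'+\delta\big].\tag{4.10}$$

*The second-order condition.* For a function $f$ of $g$, write $\Delta f=\sum_k\frac{d^2}{ds^2}f(g_{k,s})\big|_{s=0}$. The weights

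$$\beta_j(g_{k,s})=\|\xi_j\|^2\big(1+s\operatorname{tr}(G_k\rho_{\xi_j})\big),\qquad\beta(g_{k,s})=1+s\operatorname{tr}(G_k\sigma)$$

are affine in $s$. Eq. 4.8 therefore implies $J(g_{k,s},A)+J(g_{k,-s},A)\le2J(1,A)$. Sum over $k$, apply Eq. 4.3, divide by $s^2$ and let $s\to0$. The result is

$$\int_0^\infty\operatorname{tr}K^2\,dz\le\Delta\Lambda+\Delta h(\alpha,\beta)+\Delta E.\tag{4.11}$$

By Eq. 2.3,

$$\Delta\Lambda=(1-\varepsilon)p+\varepsilon\pi,\qquad\Delta h(\alpha,\beta)=(y-1)\pi.\tag{4.12}$$

To compute $\Delta E$, write $E=F(\beta)(1-N/\beta^2)$. Here $F(\beta)=\beta\varphi(\alpha/\beta)$, and

$$N(g_{k,s})=\pi+2s\operatorname{tr}(G_k\sigma^2)+s^2\operatorname{tr}(G_k\sigma G_k\sigma).$$

At $\beta=1$, we have $F=\varphi$, $F'=\varphi-\alpha\varphi'$ and $F''=\alpha^2\varphi''$. With dots denoting derivatives at $s=0$, Eq. 2.3 gives $\sum_k\dot\beta^2=\pi$, $\sum_k\dot\beta\dot N=2\pi_3$ and $\Delta N=2$. The product rule yields

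$$\Delta E=\alpha^2\varphi''\,\pi(1-\pi)+4\alpha\varphi'\,(\pi_3-\pi^2)-2\varphi\,(1-2\pi_3+\pi^2).$$

Now $2\pi_3\le2\pi^{3/2}\le\pi+\pi^2$. Together with Eq. 4.9, this shows that

$$\Delta E\le(1-\pi)\big[\pi(\alpha^2\varphi''+2\alpha\varphi')-2\varphi\big]\le(1-\pi)\big[\alpha^2\varphi''+2\alpha\varphi'-2\varphi\big].\tag{4.13}$$

*The contradiction.* Combining Eqs. 4.10–4.13, and using $1-y=y\alpha$, we get

$$2y\alpha\delta+(1-\varepsilon-y^2)(1-p)+(1-\pi)\,\Gamma\le0,\tag{4.14}$$

where

$$\Gamma=\varepsilon+y-1-\big(\alpha^2\varphi''+2y\alpha^2\varphi'-2\varphi\big).$$

Note that $\varepsilon+y-1=y(1-\varepsilon)(2t-\alpha)$.

Suppose first that $\alpha<t$. Then $\Gamma=\varepsilon+y-1\ge0$. Since $1-\pi\ge1-p$, the left side of Eq. 4.14 is at least $2y\alpha\delta+y(1-y)(1-p)$, which is positive.

Suppose next that $\alpha\ge t$. Put $w(\tau)=(1+\tau)\varphi(\tau)=(1-\varepsilon)(\tau-t)^2/(2\tau)$. Then

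$$\alpha^2\varphi''+2y\alpha^2\varphi'-2\varphi=y\big(\alpha^2w''(\alpha)-2w(\alpha)\big)=y(1-\varepsilon)(2t-\alpha),$$

so $\Gamma=0$. Moreover, $1-\varepsilon=(1+2t)^{-1}\ge(1+\alpha)^{-2}=y^2$. The left side of Eq. 4.14 is again positive. ∎

### C. Spin alignment for product measures

We apply Thm. 4.3 once for each qudit. Call a pair $(a,b)\in\mathbb R^2$ *$\varepsilon$-admissible* if

$$h(qu,v)-\varepsilon h(u,v)+v\,\varphi_\varepsilon(qu/v)\le au+bv\qquad\text{for all }u\ge0,\ v>0.\tag{4.15}$$

Letting $v\to0$ shows that $a\ge0$.

To make the induction work, we allow an auxiliary system that belongs to every free state. Each removed qudit becomes part of this system, so the free states stay pure.

**Proposition 4.4.** *Let $(a_i,b_i)$ be $\varepsilon$-admissible for each $i\in[n]$, and put*

$$\ell_I=\sum_{i\notin I}\big(a_i-H(Q)\big)+\sum_{i\in I}b_i.$$

*Let $\mathcal L$ be any space, and let $\psi_I\in(\mathbb C^d)^{\otimes I}\otimes\mathcal L$ be arbitrary vectors. Put $\mu_I=\|\psi_I\|^2$ and $X=\sum_I|\psi_I\rangle\langle\psi_I|\otimes Q^{\otimes I^c}$. Then*

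$$\operatorname{tr}\eta(X)\le(1-\varepsilon)\sum_I\eta(\mu_I)+\varepsilon\,\eta(\operatorname{tr}X)+\sum_I\mu_I\ell_I.\tag{4.16}$$

*Proof.* We induct on $n$, for all $\mathcal L$ at once. If $n=0$, then $X$ has rank at most one and Eq. 4.16 is an equality.

For $n\ge1$, write $X=Q\otimes A+B$, where $B$ collects the terms with $1\in I$. Let $u=\operatorname{tr}A$ and $v=\operatorname{tr}B$. Let $\ell'_I$ be $\ell_I$ without the contribution of $i=1$. Then

$$\operatorname{tr}\eta(X)=\operatorname{tr}\eta(A)-uH(Q)+R(Q\otimes A,B).\tag{4.17}$$

The induction hypothesis applies to $A$ and gives

$$\operatorname{tr}\eta(A)\le\sum_{I\not\ni1}\big[(1-\varepsilon)\eta(\mu_I)+\mu_I\ell'_I\big]+\varepsilon\eta(u).\tag{4.18}$$

If $v=0$, we are done, because $a_1\ge0$. Assume $v>0$.

For every operator $g$ on the first qudit, the induction hypothesis also applies to $gBg^*$, with auxiliary system $\mathbb C^d\otimes\mathcal L$. Decompose $B$ into the vectors $\xi_{I,e}=\sqrt{\lambda_e}\,\psi_I\otimes e$. Here $I\ni1$, and $e$ runs over an orthonormal eigenbasis of $Q^{\otimes I^c}$ with eigenvalues $\lambda_e$. We have

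$$\sum_e\eta\big(\|g\xi_{I,e}\|^2\big)=\eta\big(\|g\psi_I\|^2\big)-|I^c|H(Q)\,\|g\psi_I\|^2.$$

The induction hypothesis for $gBg^*$ is therefore exactly the hypothesis of Thm. 4.3, with $c_{I,e}=\ell'_I+(1-\varepsilon)|I^c|H(Q)$. Since $Q\otimes A\le1\otimes qA$, that theorem and the monotonicity of $R$ give

$$R(Q\otimes A,B)\le\sum_{I\ni1}\big[(1-\varepsilon)\eta(\mu_I)+\mu_I\ell'_I\big]+\varepsilon\eta(v)+h(qu,v)+v\,\varphi_\varepsilon(qu/v).\tag{4.19}$$

Insert Eqs. 4.18 and 4.19 into Eq. 4.17. Use $\eta(u)+\eta(v)=\eta(\operatorname{tr}X)-h(u,v)$, and then Eq. 4.15 for $(a_1,b_1)$. The result is Eq. 4.16. ∎

**Theorem 4.5.** *Let $X$ be an alignment operator, with arbitrary $n$, $d$, $Q$, $\mu$ and $(\rho_I)_{I\subseteq[n]}$.*

*(i) If $\theta_i\ge3/4$ for every $i$, then*

$$H(X)\ge\sum_iH(Q_{\theta_i})-(1-q)\,C(\mu).$$

*In particular, the spin alignment conjecture holds for every product measure with all $\theta_i\ge3/4$.*

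*(ii) With no assumption on the $\theta_i$,*

$$H(X)\ge\sum_iH(Q_{\theta_i})-C(\mu)-\frac q2\sum_i(1-\theta_i).$$

*In particular, for every product measure, the aligned choice minimizes the entropy up to $nq/2$.*

*Proof.* If $q=1$, then every $H(Q_{\theta_i})$ vanishes and there is nothing to prove. Assume $q<1$. By concavity of the entropy, we may take all $\rho_I$ to be pure, as in [3]. For any $\varepsilon$-admissible pairs, Prop. 4.4 with $\mathcal L=\mathbb C$ reads

$$H(X)\ge(1-\varepsilon)H(\mu)+\sum_i\big[(1-\theta_i)H(Q)-a_i(1-\theta_i)-b_i\theta_i\big].\tag{4.20}$$

For (i), take $\varepsilon=q$. By Lem. B.1, there are $q$-admissible pairs with

$$a_i(1-\theta_i)+b_i\theta_i=h\big(q(1-\theta_i),\theta_i\big)-q\,h(\theta_i).$$

Substitute this into Eq. 4.20 and use Eq. 3.1.

For (ii), take $\varepsilon=0$. Since $\varphi_0(\tau)\le\tau/2$, Eq. 2.1 shows that $\big(\frac q2-q\ln(1-y),\,-\ln y\big)$ is $0$-admissible for every $y\in(0,1)$. The infimum of $a_i(1-\theta_i)+b_i\theta_i$ over these pairs is

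$$h\big(q(1-\theta_i),\theta_i\big)+\frac q2(1-\theta_i).$$

Again, Eqs. 4.20 and 3.1 give the claim. ∎

### D. The quantum capacity of platypus channels

Part (ii) of Thm. 4.5 applies to correlated measures as well, which is what the capacity problem requires. Let $\kappa=\kappa(q)$ be the unique positive solution of

$$e^{-\kappa}+e^{-q\kappa}=1.$$

**Theorem 4.6.** *For every state $Q$ with largest eigenvalue $q$,*

$$q\kappa=\mathcal Q^{(1)}(\mathcal O_Q)\le\mathcal Q(\mathcal O_Q)\le q\Big(\kappa+\frac12\Big).$$

*In particular, as $d\to\infty$,*

$$\mathcal Q(\mathcal M_{d+1})=\frac{\ln d-\ln\ln d+O(1)}{d},\qquad\frac{\mathcal Q(\mathcal M_{d+1})}{\mathcal Q^{(1)}(\mathcal M_{d+1})}\to1.$$

*Proof.* Take $y=e^{-q\kappa}$ in Eq. 2.1. This gives $h(q(1-\theta),\theta)\le q\kappa$ for all $\theta\in[0,1]$, with equality when $\theta/(\theta+q(1-\theta))=y$. For $n=1$, Fan's majorization relation gives $H(X)\ge H(Q_{\theta_1})$. Lem. 3.2 and Eq. 3.1 then give the single-letter value $q\kappa$.

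For general $n$, Thm. 4.5(ii) and Eq. 3.1 give

$$H(\mu)+H(Q)\sum_i(1-\theta_i)-H(X)\le\sum_i\Big[h\big(q(1-\theta_i),\theta_i\big)+\frac q2\Big]\le nq\Big(\kappa+\frac12\Big).\tag{4.21}$$

The upper bound on the capacity follows from Lem. 3.2.

As $q\to0$, the defining equation forces $\kappa\to\infty$ and $q\kappa\to0$. Hence $\kappa e^\kappa=(1+o(1))/q$, and so $\kappa=\ln(1/q)-\ln\ln(1/q)+o(1)$. ∎

For example, at $d=100$ the theorem places $\mathcal Q(\mathcal M_{d+1})$ between $0.0339$ and $0.0390$ nats. The earlier upper bound is about $0.095$ nats.

We also obtain an approximate form of the conjecture for all measures. Its error per qudit is $O(q\ln(1/q))$ as $q\to0$.

**Corollary 4.7.** *Let $X$ be any alignment operator, and let $X_0$ be the one with the same $\mu$ and with $\rho_I=|q_1\rangle\langle q_1|^{\otimes I}$. Then*

$$H(X)\ge H(X_0)-nq\Big(\kappa+\frac12\Big).$$

*Proof.* The standard upper bound on the entropy of a mixture gives $H(X_0)\le H(\mu)+H(Q)\sum_i(1-\theta_i)$. Now use Eq. 4.21. ∎

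## V. Concluding remarks

We proved spin alignment in every dimension for product measures with selection probabilities at least $3/4$. We also determined the quantum capacity of every platypus channel to within half the largest eigenvalue of $Q$. Three questions are left open.

1. (**Exact additivity**) Can the term $q/2$ in Thm. 4.6 be removed? Thm. 4.5(i) does not suffice, because the optimal single-letter input has $\theta\le1/2$. Our second variation keeps $A$ fixed while the filter changes. Letting $A$ respond to the filter can only strengthen the second-order condition, and it may close the gap.

2. (**Correlated selection**) Our bounds depend on $\mu$ only through its entropy and its one-qudit marginals. The full conjecture needs more information than this. In particular, Thm. 4.3 treats $A$ as an arbitrary positive operator and ignores that it is itself an alignment operator.

3. (**Other entropies**) Rényi entropies of order less than two have integral representations like Eq. 2.2, with an extra power of $z$ [6]. Does Lem. 4.2 have a sharp counterpart with that weight?

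## Appendix A: The purity lemma

**Lemma A.1** (The purity lemma). *In the notation of Eq. 4.1,*

$$\sum_j\operatorname{pur}(\xi_j)\le\int_0^\infty\operatorname{tr}\big(P^2K^2+2OPK\big)\,dz.$$

*Proof.* We shrink the vectors to zero along a flow and bound the rate at which their weighted purity decreases. Zero vectors may be discarded.

For $s\ge0$, put

$$P_s=(1+sA)^{-1},\qquad D_s=AP_s,\qquad B_s=P_sV\big(1+sV^*P_sV\big)^{-1}V^*P_s.$$

Then $B_0=B$. For $s=1/z$, we have

$$P_s=P,\qquad D_s=zO,\qquad B_s=zP^{1/2}TP^{1/2}.\tag{A.1}$$

In particular, $\operatorname{tr}B_s\le m/s$. Since $\dot P_s=-D_sP_s$ and $\frac{d}{ds}(sP_s)=P_s^2$,

$$\dot B_s=-B_s^2-D_sB_s-B_sD_s.$$

Let $L_s=\frac12B_s+D_s$, and let $\xi_j(s)$ solve $\dot\xi_j=-L_s\xi_j$ with $\xi_j(0)=\xi_j$. These vectors never vanish. Both $B_s$ and $\sum_j|\xi_j(s)\rangle\langle\xi_j(s)|$ solve the linear equation $\dot W=-L_sW-WL_s$ with initial value $B$. Hence

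$$\sum_j|\xi_j(s)\rangle\langle\xi_j(s)|=B_s.\tag{A.2}$$

Fix $j$ and $s$. Abbreviate $\xi=\xi_j(s)$, $\rho=\rho_\xi$ and $r=\operatorname{tr}\rho^2$. Differentiating the definition of the weighted purity gives

$$-\frac{d}{ds}\operatorname{pur}(\xi)=\operatorname{Re}\langle\xi|(2\rho-r)B_s|\xi\rangle+2\langle\xi|(2\rho-r)\otimes D_s|\xi\rangle.\tag{A.3}$$

For the first term, put $\gamma_k=\operatorname{tr}(G_k\rho)$. By Eq. 2.3,

$$0\le\sum_k(G_k-\gamma_k)B_s(G_k-\gamma_k)=1\otimes\operatorname{tr}_1B_s-\rho B_s-B_s\rho+rB_s.$$

So the first term is at most $\langle\xi|1\otimes\operatorname{tr}_1B_s|\xi\rangle$.

For the second term, every eigenvalue $\lambda$ of $\rho$ satisfies $2\lambda-r\le2\lambda-\lambda^2\le1$. Since $D_s\ge0$, the second term is at most $2\langle\xi|1\otimes D_s|\xi\rangle$.

Sum Eq. A.3 over $j$, and use Eqs. A.2 and A.1:

$$\begin{aligned}
-\frac{d}{ds}\sum_j\operatorname{pur}(\xi_j(s))&\le\operatorname{tr}\big[(\operatorname{tr}_1B_s)^2\big]+2\operatorname{tr}\big[D_s\operatorname{tr}_1B_s\big]\\
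&=z^2\operatorname{tr}(PKPK+2OPK)\\
&\le z^2\operatorname{tr}(P^2K^2+2OPK).
\end{aligned}$$

The last step is the Cauchy–Schwarz inequality. Finally, $\sum_j\operatorname{pur}(\xi_j(s))\le\operatorname{tr}B_s\to0$ as $s\to\infty$. Integrating over $s$ and substituting $s=1/z$ proves the lemma. ∎

## Appendix B: Admissible pairs for $\theta\ge3/4$

**Lemma B.1.** *Let $0<q<1$ and $3/4\le\theta\le1$. There is a $q$-admissible pair $(a,b)$ with*

$$a(1-\theta)+b\theta=h\big(q(1-\theta),\theta\big)-q\,h(\theta).$$

*Proof.* For $x\ge0$, let

$$f(x)=q\,h(x,1)-h(qx,1)=q\,\eta(1+x)-\eta(1+qx)+qx\ln q.$$

This function is convex, with

$$f''(x)=\frac{q(1-q)}{(1+x)(1+qx)}.$$

Put $x_0=(1-\theta)/\theta\le1/3$, and choose $a=-f'(x_0)$ and $b=x_0f'(x_0)-f(x_0)$. Then $a(1-\theta)+b\theta=-\theta f(x_0)$, which is the required value. By homogeneity, admissibility is the statement that

$$f(x)-f(x_0)-f'(x_0)(x-x_0)\ge\varphi_q(qx)\qquad(x\ge0).\tag{B.1}$$

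For $\varepsilon=q$, we have $t\ge q/2$, so

$$\varphi_q(qx)\le\frac{q(1-q)}{1+qx}\cdot\frac{(2x-1)_+^2}{8x}.$$

If $x\le1/2$, then Eq. B.1 follows from convexity. If $x>1/2$, its left side is

$$\int_{x_0}^x(x-s)f''(s)\,ds\ge\frac{q(1-q)}{1+qx}\int_{1/3}^x\frac{x-s}{1+s}\,ds\ge\frac{q(1-q)}{1+qx}\cdot\frac{(3x-1)^2}{2(3x+11)}.$$

The last step is Jensen's inequality for $s\mapsto1/(1+s)$. The measure $(x-s)\,ds$ on $[1/3,x]$ has mass $(3x-1)^2/18$ and barycenter $(3x+2)/9$.

It remains to check that

$$4x(3x-1)^2-(3x+11)(2x-1)^2=24x^3-56x^2+45x-11$$

is nonnegative for $x\ge1/2$. It equals $1/2$ at $x=1/2$. Its derivative $72x^2-112x+45$ has negative discriminant, so it is increasing. ∎

## Appendix C: Two-way assistance

Let $\mathcal Q_\leftrightarrow$ denote the quantum capacity assisted by two-way classical communication.

**Proposition C.1.** *We have $\mathcal Q_\leftrightarrow(\mathcal M_{d+1})\ge\frac{\lfloor\sqrt d\rfloor}{d}\ln2$. Consequently, $\mathcal Q_\leftrightarrow(\mathcal M_{d+1})/\mathcal Q(\mathcal M_{d+1})\to\infty$ as $d\to\infty$.*

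*Proof.* Let $k=\lfloor\sqrt d\rfloor$. The sender prepares the state proportional to $\sqrt d\,|0\rangle|0\rangle+\sqrt k\sum_{j=1}^k|j\rangle|j\rangle$ and transmits the second half. The joint state of sender, receiver and environment is then

$$\frac1{\sqrt{d+k^2}}\Big(\sum_{j=1}^d|0\rangle|j\rangle|q_j\rangle+\sqrt k\sum_{j=1}^k|j\rangle|0\rangle|q_j\rangle\Big).$$

The receiver measures with Kraus operators $|j\rangle\langle j|+k^{-1/2}|0\rangle\langle0|$ for $1\le j\le k$, completed by a failure outcome, and announces the result. On outcome $j$, the sender tests whether her system lies in the span of $|0\rangle$ and $|j\rangle$, and announces the answer.

If it does, the unnormalized state is

$$(d+k^2)^{-1/2}\big(|0\rangle|j\rangle+|j\rangle|0\rangle\big)|q_j\rangle,$$

so the two parties share one ebit. The total probability of success is $2k/(d+k^2)\ge k/d$. Teleportation gives the stated rate. The second claim follows from Thm. 4.6. ∎
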